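# The Price of Removing the Extra Poles in Model Order Reduction for Finite Length Segments

Claude

*Autonomous unpublished manuscript*

**Abstract**

A semidefinite program of Megretski fits a finite segment of a unit sample response at least as well as any real model of order $m$, in the maximum norm of the discrete Fourier transform, but it uses $2m$ poles. This paper studies the accuracy attainable with fewer poles, when the output is not required to be stable. A polynomial time algorithm returns a complex model of order $m$ whose error is within a factor $O(\sqrt m)$ of the optimum, up to an arbitrarily small additive tolerance, whatever the length of the segment. For real models the factor is $O(m)$. The same bounds hold for the analogous norm built on any set of frequencies. When the frequencies are part of the input, the factor $m^{1/2-\epsilon}$ is NP-hard to achieve. In the same setting, with $N$ samples and $N^\alpha$ extra poles, $0\le\alpha<1$, the best polynomial time factor for complex models has exponent exactly $(1-\alpha)/2$ in $N$, unless P = NP.

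**Key Words:** model reduction, rational minimax approximation, semidefinite programming, hardness of approximation.

## 1 Introduction

This section poses the question and compares the answer with earlier work.

### Fitting a finite segment with twice as many poles

In [1], Megretski considers approximating a sequence $h=\{h_t\}_{t=0}^n$ by the initial segment $\hat h$ of the response of a system of order $m$. He remarks that he knows of no norm in which the best $\hat h$ can be found in polynomial time. He then obtains a tractable problem by adding an unstable component $v$, whose poles mirror those of $\hat h$, and minimizing the largest Fourier coefficient of $h-\hat h-v$.

The problem becomes quasi-convex because $p/q=p\bar q/|q|^2$ on the unit circle, and the numerator and denominator on the right are treated as independent trigonometric polynomials. The same device works for samples at arbitrary frequencies. The resulting fit competes with every real model of order $m$, but it has $2m$ poles.

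On a finite interval, $v$ need not be small. For instance, a growing exponential is fitted exactly by the unstable component. This raises the question studied here: *how much accuracy must an efficient algorithm give up if it may use only $m$ poles, or $m+k$, instead of $2m$?*

### Rational fitting algorithms: an overview

After a Fourier transform, the task becomes discrete rational minimax approximation. The AAA algorithm [2] and its application to exponential fitting [3] are effective in practice, but do not guarantee a ratio to the optimum.

Ruttan [4] gave a sufficient condition for global optimality. Zhang, Yang, Yang and Zhang [5] developed a related convex dual problem, which gives a lower bound and sometimes the exact optimum. The relaxation used below is a primal counterpart of that dual. General rounding methods for quadratic constraints, such as those of Luo, Sidiropoulos, Tseng and Zhang [6], lose a factor that grows with the number of constraints, here the number of samples.

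### Model reduction on the whole unit circle

For a stable system known on the whole circle, the unstable component has small Hankel norm. Sou, Megretski and Daniel [7] use this to remove it at the cost of a factor $m+1$. Their argument does not apply to finitely many samples.

Ghane and Hassibi [8] recently proved that exact scalar H-Infinity model reduction is NP-hard. Their reduction has an exponentially small gap, and does not exclude approximation within a fixed factor.

### Removing the extra poles

Theorem 1 below gives a guarantee at order $m$ that does not depend on the number of samples. It applies, in particular, to the norm of [1]. The algorithm selects one member of a pencil of models and moves some of its poles away from the unit circle.

Theorem 2 gives the matching hardness exponent for complex models and general frequencies. It also shows that, in this generality, $m^{1-\epsilon}$ extra poles do not suffice for any constant factor, unless P = NP.

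The results have three limitations. Theorem 1 does not promise a stable model. Theorem 2 uses unequally spaced frequencies, so it makes no claim about the uniform grid or the whole circle. For real outputs, the best polynomial time exponent of $m$ is only located between $1/2$ and $1$.

## 2 Main Results

This section states the three main theorems, describes the algorithm, and gives the proofs. Throughout, $j=\sqrt{-1}$, $\mathbf T$ is the unit circle, and $D(w,\delta)$ is the open disc with center $w$ and radius $\delta$. The letter $C$ denotes absolute constants, which may change from line to line. A complex number is called rational if its real and imaginary parts are.

### The basic model reduction problem

Let $X=\{z_0,\dots,z_n\}$ be a set of $N=n+1$ distinct *nodes* on $\mathbf T$, and let $W(z)=\prod_i(z-z_i)$. For $h\in\mathbf C^N$, let $P_h$ be the polynomial part of $W(z)\sum_{t=0}^n h_tz^{-t-1}$. Define

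$$\tilde h_i=z_iP_h(z_i),\qquad \|h\|_X=\max_i|\tilde h_i|.$$

The map $h\mapsto P_h$ is triangular and invertible, so this is a norm. If $X$ consists of the $N$-th roots of unity, then $\tilde h_i=\sum_t h_tz_i^{-t}$, and $\|\cdot\|_X$ is the norm $\|\cdot\|_{n,\infty}$ of [1].

A *model of order $m$* is a fraction $p/q=\sum_{t\ge0}\hat h_tz^{-t}$, expanded at infinity, with $\deg p\le\deg q=m$. Its *error* is $\|h-\hat h_{0:n}\|_X$. It is *stable* if all roots of $q$ lie in the open unit disc. Let $E_m$ be the infimum of the errors of all complex models of order $m$, stable or not. The instance $(X,h)$ is *real* if $h$ is real and $X=\bar X$.

**Theorem 1** *Let $h$ be rational, and let $X$ consist either of rational points or of the $N$-th roots of unity. Given $1\le m\le n$, $0\le k\le n$ and a rational $\tau>0$, put*

$$\rho=\min\Big\{m,\ \frac{N}{k+1}\Big\}.$$

*A deterministic algorithm, polynomial in the bit length of the input, finds a complex model of order $m+k$ with error at most $C\sqrt\rho\,E_m+\tau$. For a real instance, it finds a real model of order $m+k$ with error at most $C\rho\,E_m+\tau$.*

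**Theorem 2** *Fix a rational $\alpha\in[0,1)$ and $0<\epsilon<(1-\alpha)/2$. Given a real rational instance $(X,h)$ and an integer $m$ with $2m\le N\le3m$, it is NP-hard to distinguish between the following cases:*

*(i) some real stable model of order $m$ has error at most $1$;*

*(ii) $E_{m+k}>N^{(1-\alpha)/2-\epsilon}$, where $k=\lfloor N^\alpha\rfloor$.*

Thus the problem stays hard for algorithms which, like that of [1], are compared only with real stable models and may return unstable ones.

The real bound in Theorem 1 compares a real model with the complex optimum. For that comparison it is nearly sharp.

**Theorem 3** *For infinitely many $m$ there is a real instance, with unequally spaced nodes, such that $E_m\le1$ and every real model of order $m$ has error at least $m/(C\log m)$.*

### Reduction to semidefinite programming

The following statement extends the aliasing identity of [1, Theorem 2] to arbitrary nodes. Write $y_i=\tilde h_i$.

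**Theorem 4** *Let $q$ have degree $m$ and no zeros on $X$. There is a linear bijection $p\mapsto\tilde p$ of the polynomials of degree at most $m$ such that the error of the model $p/q$ equals*

$$\max_i|y_i-r(z_i)|,\qquad r=\tilde p/q.\tag{1}$$

*The bijection is real if $q$ is real and $X=\bar X$.*

**Proof.** The terms $\hat h_t$ with $t>n$ do not affect the polynomial part of $Wp/(zq)$. Hence $Wp=zqP_{\hat h}-\tilde p$ with $\deg\tilde p\le m$. Evaluation at $z_i$ gives (1). Multiplication by $-W$ is invertible modulo $zq$, because $W$ and $zq$ are coprime. ∎

A small perturbation removes zeros of $q$ from $X$, or poles of $r$ from infinity. Therefore $E_m$ is the infimum of (1) over all rational functions $r$ of degree at most $m$, and the analogous statement holds for real models. From now on, the problem is treated in the form (1).

Let $\Omega(z)=I_2\otimes(1,z,\dots,z^m)$ and $G(z)=\Omega(z)Z\Omega(z)^*$. For a fixed $\gamma>0$, consider the linear matrix inequalities

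$$Z=Z^*>0,\qquad \begin{bmatrix}1&-y_i\end{bmatrix}G(z_i)\begin{bmatrix}1\\-\bar y_i\end{bmatrix}<\gamma^2G_{22}(z_i)\quad\forall i.\tag{2}$$

They imply $|G_{12}-y_iG_{22}|\le\gamma G_{22}$ at the nodes, which is the constraint used in [1].

The matrix Fejér–Riesz theorem states that a matrix trigonometric polynomial $G$ of degree $m$, positive definite on $\mathbf T$, equals $MM^*$ there. Here $M$ is a square polynomial matrix of degree at most $m$, invertible in the closed disc, and real if the coefficients of $G$ are real. Denote the rows of $M$ by $(p_1,p_2)$ and $(q_1,q_2)$. Then (2) gives

$$|p_1-y_iq_1|^2+|p_2-y_iq_2|^2<\gamma^2(|q_1|^2+|q_2|^2)\quad\text{at every }z_i.\tag{3}$$

After a small perturbation, $q_1$ and $q_2$ are coprime and $\deg q_2=m$. Dividing $y,p_1,p_2$ by $\gamma$, assume $\gamma=1$. Define

$$r_\xi=\frac{p_1+\xi p_2}{q_1+\xi q_2},\qquad \phi=-\frac{q_1}{q_2},\qquad \psi=\frac{p_1q_2-p_2q_1}{q_2^2}.$$

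Then $\deg\phi=m$, $\deg\psi\le2m$, and

$$r_\xi=\frac{p_2}{q_2}+\frac{\psi}{\xi-\phi}.\tag{4}$$

For $|\xi|\le1$, (3) and the Cauchy–Schwarz inequality give, at every node,

$$|r_\xi-y_i|\le\sqrt2+\frac{2}{|\xi-\phi|},\qquad |\psi|\le1+|\phi|^2,\qquad \Big|\frac{p_2}{q_2}-y_i\Big|^2\le1+|\phi|^2.\tag{5}$$

Schottky's theorem provides an integer $C_0\ge4$ with the following property. If an analytic function on a disc omits $0$ and $1$, and has modulus at most $4$ somewhere in the concentric disc of half the radius, then its modulus is at most $C_0$ on the closure of that smaller disc.

**The rounding step.** Fix $0<\sigma\le1$. Suppose $q_1+\xi q_2$ has $m$ simple roots $\lambda$, and write

$$r_\xi(z)=\kappa_\infty+\sum_\lambda\frac{\kappa_\lambda}{z-\lambda},\qquad \ell_\lambda=\frac1{|\phi'(\lambda)|}.$$

By (4), $|\kappa_\lambda|=|\psi(\lambda)|\ell_\lambda$. If

$$|\psi(\lambda)|\le C_0\quad\text{and}\quad \operatorname{dist}(\lambda,\mathbf T)<\sigma\ell_\lambda/64,\tag{6}$$

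move $\lambda$ radially to the point $\lambda'$ of modulus $1+\sigma\ell_\lambda/64$ (along the positive axis if $\lambda=0$). Otherwise put $\lambda'=\lambda$. Set

$$\hat r_\xi(z)=\kappa_\infty+\sum_\lambda\frac{\kappa_\lambda}{z-\lambda'}.$$

This function has degree at most $m$, and it is real when $M$ and $\xi$ are real.

**Theorem 5** *Let $\Xi$ be a set of at least $12m$ points of the closed unit disc, with mutual distances at least $\sigma$. Then for some $\xi\in\Xi$ the function $\hat r_\xi$ is defined, and $\max_i|y_i-\hat r_\xi(z_i)|\le C/\sigma$.*

### Proof of Theorem 5

Two theorems of Koebe are used. If $g$ is univalent on $D(w,\delta)$, its image contains $D(g(w),\delta|g'(w)|/4)$. On $D(w,\delta/3)$, the moduli of its derivative and of its difference quotients are within absolute factors of $|g'(w)|$.

*Step 1: inverse branches.* Let $S$ be the multiset consisting of the $2m-2$ critical points of $\phi$, the point $\infty$, and, if $\psi$ is not constant, the solutions of $\psi=0$ and $\psi=1$. Then $|S|<6m$.

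Consider a component $U$ of $\phi^{-1}(D(w,\delta))$. If $U$ misses $S$, then $\phi$ maps it conformally onto the disc. In general, if $\phi$ has degree $d$ on $U$, the Riemann–Hurwitz formula shows that $U$ contains at least $d-1$ critical points. Hence the components that meet $S$ have total degree at most

$$2\,\#\{s\in S:\ |\phi(s)-w|<\delta\}.\tag{7}$$

Call $\xi\in\Xi$ *admissible* if $|\phi(s)-\xi|\ge\sigma/2$ for all $s\in S$. Each $s$ excludes at most one point of $\Xi$, so at least $6m$ points are admissible.

An admissible $\xi$ has $m$ distinct finite preimages $\lambda$. For each of them, let $\delta_\lambda$ be the largest $\delta\le1$ for which the component of $\phi^{-1}(D(\xi,\delta))$ containing $\lambda$ misses $S$. Then $\delta_\lambda\ge\sigma/2$. Let $g_\lambda$ be the inverse branch of $\phi$ on $D(\xi,\delta_\lambda)$ with $g_\lambda(\xi)=\lambda$.

*Step 2: choosing $\xi$.* The goal is to find an admissible $\xi$ for which

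$$\sum_{\lambda\text{ moved}}\delta_\lambda^{-2}\le C\sigma^{-2}.\tag{8}$$

Fix $\delta\in\{1,\frac12,\frac14,\dots\}$ with $\delta>\sigma/4$. Let $\mathcal Z_\delta$ be the set of moved poles, taken over all admissible $\xi$, with $\delta\le\delta_\lambda<2\delta$. Take a maximal $\delta/4$-separated set of centers in the closed unit disc. To $\lambda\in\mathcal Z_\delta$ assign a center $w$ with $|w-\phi(\lambda)|<\delta/4$, and the point $\zeta=g_\lambda(w)$.

At most $Cm$ points $\zeta$ occur. For $\delta=1$ this holds because the number of centers is bounded. For $\delta\le1/2$, the inequality $\delta_\lambda<2\delta$ implies that the component of $\phi^{-1}(D(w,3\delta))$ containing $\zeta$ meets $S$. Apply (7) with radius $3\delta$ and sum over $w$. Each $s$ is counted a bounded number of times, which gives the bound.

Now fix $\zeta$. All poles assigned to it lie on one inverse branch $g$, univalent on $D(w,3\delta/4)$. Put $\ell=|g'(w)|$. By Koebe's distortion theorem and (6), these poles are at least $\sigma\ell/C$ apart, lie within $C\delta\ell$ of $\zeta$, and lie within $C\sigma\ell$ of $\mathbf T$. Disjoint discs of radius $\sigma\ell/C$ around them therefore fit in a set of area at most $C\delta\sigma\ell^2$. So there are at most $C\delta/\sigma$ such poles.

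It follows that $|\mathcal Z_\delta|\le Cm\delta/\sigma$. The sum of the left side of (8) over all admissible $\xi$ is thus at most

$$\sum_{\delta>\sigma/4}\frac{Cm}{\sigma\delta}\le\frac{Cm}{\sigma^2}.$$

Averaging gives an admissible $\xi$ satisfying (8). Fix this $\xi$.

*Step 3: the error.* Put $U_\lambda=g_\lambda(D(\xi,\delta_\lambda/2))$. These sets are disjoint, since two inverse branches that agree at one point agree on their common disc. Also $U_\lambda\supset D(\lambda,\delta_\lambda\ell_\lambda/8)$.

A moved pole satisfies $|\lambda'-\lambda|\le\sigma\ell_\lambda/32\le\delta_\lambda\ell_\lambda/16$. Hence

$$\Big|\frac{\kappa_\lambda}{z-\lambda'}-\frac{\kappa_\lambda}{z-\lambda}\Big|\le\frac{4C_0\sigma}{\delta_\lambda^2}\qquad(z\notin U_\lambda).\tag{9}$$

By (8), these bounds add up to at most $C/\sigma$.

Suppose a node $z_i$ lies in no $U_\lambda$. The $m$ branches account for all preimages of $D(\xi,\sigma/4)$, so $|\phi(z_i)-\xi|\ge\sigma/4$. The required estimate follows from (5) and (9).

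Suppose instead that $z_i\in U_\lambda$. Then $|\phi(z_i)|\le3/2$, so (5) gives $|\psi(z_i)|\le4$ and $|p_2(z_i)/q_2(z_i)-y_i|\le2$. The analytic function $\psi\circ g_\lambda$ is constant or omits $0$ and $1$. Thus $|\psi|\le C_0$ on the closure of $U_\lambda$.

The function

$$F(z)=\frac{\psi(z)}{\xi-\phi(z)}-\frac{\kappa_\lambda}{z-\lambda}$$

is analytic on that closure. On the boundary, and hence inside,

$$|F|\le\frac{2C_0}{\delta_\lambda}+\frac{8C_0}{\delta_\lambda}\le\frac{20C_0}{\sigma}.$$

The first condition in (6) holds for $\lambda$, so $\operatorname{dist}(\lambda',\mathbf T)\ge\sigma\ell_\lambda/64$ whether or not $\lambda$ was moved. Therefore $|\kappa_\lambda/(z_i-\lambda')|\le64C_0/\sigma$.

By (4), $\hat r_\xi$ is the sum of $p_2/q_2$, $F$, $\kappa_\lambda/(z-\lambda')$, and the corrections (9) for the other poles. Adding the bounds completes the proof. ∎

### Proof of Theorem 1

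Assume $\tau\le1$. Below, "poly" denotes a polynomial in the input length.

*A well conditioned competitor.* Take $r=p/q$ for which (1) is at most $\min\{E_m+\tau,\max|y_i|\}$, and normalize the coefficient vector of $q$ to length one. Interpolation at $m+1$ nodes shows that the coefficients of $p$ are at most $2^{\rm poly}$. It also shows that, for a small $\eta=2^{-\rm poly}$, at most $m$ nodes have $|q(z_i)|<\eta$.

Choose $l\in\{1,\dots,N+1\}$ so that no $|q(z_i)|$ lies in $[\eta^{2l+2},\eta^{2l})$. Let $u$ be the polynomial of least degree that interpolates $y_i$ at the nodes with $|q(z_i)|<\eta^{2l+2}$. Replace $(p,q)$ by

$$(p+\eta^{2l+1}u,\ q+\eta^{2l+1}).$$

At those nodes $p-y_iq$ is unchanged and $|q|$ increases. At the other nodes $r$ changes by at most $2^{\rm poly}\eta\le\tau$. The new pair has error at most $E_m+2\tau$, and $|q(z_i)|\ge\eta^{2N+4}$ for all $i$.

*Computing $M$.* Let $x$ be the coefficient vector of this pair. For $\gamma\ge E_m+3\tau$, all Hermitian matrices in a ball of radius $2^{-\rm poly}$ about $xx^*+2^{-\rm poly}I$ satisfy (2) with margin $2^{-\rm poly}$. For a real instance, so do their real parts. Bisection and the ellipsoid method [9] therefore find a solution of (2), with such a margin, for some $\gamma\le E_m+4\tau$. The solution is real for a real instance.

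The Fourier coefficients $R_t$ of $G^{-1}$ can be computed by residues. Since $G^{-1}M=(M^*)^{-1}$, the coefficients of $M$ satisfy the Yule–Walker equations

$$\sum_{l=0}^mR_{t-l}M_lM_0^*=\begin{cases}I,&t=0,\\0,&1\le t\le m.\end{cases}$$

This positive definite system has condition number $2^{\rm poly}$. Solving it, factoring $M_0M_0^*$, and rounding gives a rational $M$ satisfying (3).

*Rounding at order $m$.* Take for $\Xi$ a square grid with $O(m)$ points and $\sigma\ge1/(C\sqrt m)$. For real output, take a real grid with $\sigma\ge1/(Cm)$. Try all $\xi\in\Xi$ and keep the best result. By Theorem 5, its error in the original scale is at most $C\sqrt m\,\gamma$ or $Cm\gamma$, respectively.

The tests (6), and the distances from the poles $\lambda'$ to the nodes, involve algebraic numbers of polynomial degree and bit length. Polynomially many bits therefore suffice to carry out the tests and to approximate the output within $\tau$ on $X$.

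*Using $k$ extra poles.* This step is a counting version of the estimates in [6]. Take a grid $\Xi$ with more than $N/(k+1)$ points. It can be chosen with $1/\sigma\le C\sqrt{N/(k+1)}$, or real with $1/\sigma\le CN/(k+1)$.

For some $\xi\in\Xi$, at most $k$ nodes satisfy $|\phi(z_i)-\xi|<\sigma/2$. Let $\pi$ be the monic polynomial whose roots are these nodes, and let $u$ interpolate $y$ on them. For a small $\eta=2^{-\rm poly}$, the function

$$\frac{\pi(p_1+\xi p_2)+\eta u}{\pi(q_1+\xi q_2)+\eta}$$

has degree at most $m+k$ and is exact at these nodes. By (5), its error at the other nodes, in the original scale, is at most $C\gamma/\sigma+\tau$. It is real in the real case.

Choose the better of the two results. Perturb its denominator slightly, if necessary, so that it has degree $m+k$, and apply Theorem 4. Running the algorithm with $\tau/(CN)$ in place of $\tau$ gives the stated bounds. ∎

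### Proof of Theorem 2

Use the variable $x$ defined by $z=(1+jx)/(1-jx)$. Nodes become real numbers, and stability means that all poles lie in the open upper half plane. Real models become the functions equal to their *mirror image* $\overline{r(-\bar x)}$.

A *table* $I$ is a finite set of rational pairs $(x,y)$ with distinct real nodes $x$. Its mirror image consists of the pairs $(-x,\bar y)$. Put $e(r,I)=\max_{(x,y)\in I}|r(x)-y|$. The *assembly* of tables $I_1,\dots,I_L$ at distinct integers $c_1,\dots,c_L$, with scale $\mu>0$, is

$$I=\{(c_l+\mu x,\ y):\ (x,y)\in I_l,\ 1\le l\le L\}.$$

The next statement is a quantitative form of the familiar splitting, or "bubbling", of degenerating rational maps.

**Theorem 6** *There is a polynomial $\Pi$ with the following property. Let the tables $I_l$ and the integers $c_l$ have total bit length at most $B$, and let $I$ be their assembly with $\mu=2^{-\Pi(B)}$.*

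*(a) If $\deg r\le B$ and $e(r,I)\le2^B$, there are rational maps $f,r_1,\dots,r_L$ of the Riemann sphere such that*

$$\deg f+\sum_l\deg r_l=\deg r,\quad f(\infty)=r(\infty),\quad r_l(\infty)=f(c_l),\quad e(r_l,I_l)\le e(r,I)+1.$$

*(b) Suppose $f,r_1,\dots,r_L$ have rational coefficients and bit length at most $B$, and all values $f(c_l)$, $r_l(\infty)$ are finite. Then*

$$r(x)=f(x)+\sum_l\Big[r_l\Big(\frac{x-c_l}{\mu}\Big)-r_l(\infty)\Big]\tag{10}$$

*satisfies $e(r,I)\le1+\max_l\{e(r_l,I_l)+|f(c_l)-r_l(\infty)|\}$.*

**Proof.** (a) Choose a small $\eta=2^{-{\rm poly}(B)}$, and then $\mu$ with $2^B\mu\le\eta^{B+2}$. Consider the circles $|x-c_l|=\eta^i$ for $1\le i\le B+2$.

By Spijker's lemma in the form given in [10], the image of a circle under a rational map of degree at most $B$ has length at most $2\pi B$ on the unit Riemann sphere. By comparison of areas, some point of the sphere is at distance at least $1/(CB^3)$ from all these images. Let $\Theta$ be a rotation taking this point to $\infty$. Then $R=\Theta\circ r$ has modulus at most $CB^3$ on all the circles.

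Since $R$ has at most $B$ poles, there is an $i\le B+1$ for which none of the annuli $\eta^{i+1}\le|x-c_l|\le\eta^i$ contains a pole. Let $P_l$ be the sum of the principal parts of $R$ in $D(c_l,\eta^{i+1})$, and let $F=R-\sum P_l$.

Cauchy's formula gives $|P_l|\le CB^3\eta$ outside $D(c_l,\eta^i)$. So $F$ is analytic and bounded by $CB^3$ in each $D(c_l,\eta^i)$. Consequently $|F-F(c_l)|\le CB^3\eta$ at the nodes near $c_l$.

At these nodes, $R$ and $F(c_l)+P_l$ are therefore at chordal distance at most $CB^4\eta$. Put

$$f=\Theta^{-1}\circ F,\qquad r_l(x)=\Theta^{-1}\big(F(c_l)+P_l(c_l+\mu x)\big).$$

Since $|r|\le2^{B+1}$ at the nodes, the chordal estimate gives the claimed error bound when $\eta$ is small enough. The three identities hold by construction.

(b) At a node near $c_l$, the difference $f(x)-f(c_l)$ and the brackets in (10) with indices other than $l$ are bounded by $2^{{\rm poly}(B)}\mu$. ∎

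Formula (10) preserves stability. It also preserves mirror symmetry, provided that $f$ is symmetric and the tables and functions placed at $c$ and $-c$ are mirror images of each other.

In each use of Theorem 6 below, $B$ is chosen to exceed $\log_2\Gamma$, the relevant degrees, and the lengths of the tables and of the explicit functions being glued. Only three levels of assembly occur, so all bit lengths remain polynomial.

**Tables with three nodes.** Fix an integer $\Gamma\ge4$ and define

$$F_{c,K,w}(x)=c+\frac{Kx}{1+Kx/(w-c)}.$$

This function takes the value $w$ at infinity and has its pole at $(c-w)/K$. Two kinds of tables with nodes $-1,0,1$ are used.

- A *blocking table* has the values $c+Kx$, where $|K|\ge4\Gamma$.
- A *bounding table* has the values $F_{c,K,0}(x)$, where $\nu\ge4$ is an integer, $K=32\Gamma\nu$, and $c=j\nu K$.

**Theorem 7** *No constant fits either table with error at most $\Gamma$. Moreover:*

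*(a) On a blocking table, $F_{c,K,w}$ has error at most $1$ if $|w-c|\ge2|K|^2$. Every $r$ of degree one with error at most $\Gamma$ satisfies $|r(\infty)-c|\ge|K|^2/(16\Gamma)$.*

*(b) On a bounding table, $F_{c,K,w}$ is stable and has error at most $1$ if $|w|\le\nu^2/4$. Every $r$ of degree one with error at most $\Gamma$ satisfies $|r(\infty)|\le33\Gamma\nu^2$.*

**Proof.** In both tables the values at $0$ and $1$ differ by more than $2\Gamma$, which excludes constants. For $r$ of degree one, put $v_\pm=r(\pm1)-r(0)$ and $v_\infty=r(\infty)-r(0)$. The function $1/(r(x)-r(0))$ is affine in $1/x$, so

$$\frac2{v_\infty}=\frac1{v_+}+\frac1{v_-}.\tag{11}$$

(a) The error of $F_{c,K,w}$ is at most $|K|^2/(|w-c|-|K|)\le1$. For $r$, one has $|v_\pm|\ge|K|/2$ and $|v_++v_-|\le4\Gamma$. By (11),

$$|r(\infty)-c|\ge\frac{|K|^2}{8\Gamma}-\Gamma\ge\frac{|K|^2}{16\Gamma}.$$

(b) The pole $j\nu-w/K$ lies in the upper half plane. Since $|w|\le|c|/2$, at the nodes

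$$|F_{c,K,w}-F_{c,K,0}|=\frac{K^2x^2|w|}{|c|\,|w-c|\,|1+Kx/(w-c)|\,|1-Kx/c|}\le\frac{4|w|}{\nu^2}\le1.$$

For the exact table values,$$1/v_\pm=\pm1/K-1/c,\qquad |v_\pm|\ge K/2.$$

Changing $v_\pm$ by at most $2\Gamma$ changes $1/v_\pm$ by at most $16\Gamma/K^2$. By (11),

$$|1/v_\infty+1/c|\le16\Gamma/K^2=1/(2|c|).$$

Hence $|v_\infty|\le2|c|$ and $|v_\infty+c|\le32\Gamma\nu^2$. Together with $|r(0)-c|\le\Gamma$, this gives the claim. ∎

**A binary choice.** Each blocking table excludes a small disc of values at infinity. Together, such discs can cover everything except two small holes.

**Theorem 8** *For a rational $A$ with $|A|\ge4$, one can construct, in time polynomial in $\Gamma$ and the bit length of $A$, a table $J(A)$ with $3g$ nodes, $g\le C\Gamma^2\log(\Gamma|A|)$, with the following properties.*

*(a) For each $w=\pm A$ there is a stable $r$ of degree at most $g$ and of polynomial bit length, with $r(\infty)=w$ and $e(r,J(A))\le2$.*

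*(b) If $e(r,J(A))\le\Gamma-1$, then $\deg r\ge g$. In case of equality, $r(\infty)$ is within $128\Gamma^2$ of $A$ or of $-A$.*

**Proof.** Start with one bounding table for which $4|A|\le\nu^2\le16|A|$. Put $\Delta(w)=\min\{|w-A|,|w+A|\}$. Cover the set

$$\{w:\ |w|\le528\Gamma|A|,\ \ \Delta(w)\ge128\Gamma^2\}$$

by discs $D(c,\Delta(c)/(64\Gamma))$ with $\Delta(c)\ge64\Gamma^2$.

For each range $2^t\le\Delta(w)<2^{t+1}$, it suffices to take $O(\Gamma^2)$ centers from a square lattice of mesh $2^t/(200\Gamma)$. Shift the lattice so that no $c/A$ is real. There are $O(\log(\Gamma|A|))$ ranges.

For each center, take a blocking table with $K=\kappa A$. Here $\kappa$ is a real rational number with the sign of $\operatorname{Im}(c/A)$, chosen so that $\Delta(c)/4\le|K|^2\le\Delta(c)/2$. For $w=\pm A$, the pole $(c-w)/K$ then lies in the upper half plane.

Let $J(A)$ be the assembly of these $g$ tables. Part (a) follows from Theorem 7 and Theorem 6(b), with $f\equiv w$.

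For part (b), suppose $\deg r\le g$ and apply Theorem 6(a). Each $r_l$ must have degree at least one. Hence all have degree exactly one, and $f\equiv r(\infty)$. By Theorem 7, $|r(\infty)|\le528\Gamma|A|$, and $r(\infty)$ lies in none of the covering discs. ∎

**Encoding Partition.** The NP-complete Partition problem asks whether given positive integers $a_1,\dots,a_{d+1}$, $d\ge1$, have a signed sum equal to zero. Let $i$ range over $\pm1,\dots,\pm(d+1)$, and define

$$\omega_{\pm l}=\pm2^l+ja_l\qquad(1\le l\le d+1).$$

For signs $u_i=\pm1$, the real part of $\sum u_i\omega_i$ vanishes only if $u_l=u_{-l}$ for all $l$. Thus $\sum u_i\omega_i=0$ exactly when the signs are symmetric and solve Partition. Put

$$Q(x)=(1+jx)^d,\qquad V(x)=\prod_i(x-i),\qquad \theta_i=\frac{Q(i)^2}{V'(i)},\qquad A_i=\frac{\Lambda\omega_i}{\theta_i},$$

where $\Lambda$ is an integer with $\Lambda>1+128\Gamma^2\sum|\theta_i|$, at most twice this bound. Then $A_{-i}=\bar A_i$ and $|A_i|\ge4$.

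Construct the tables $J(A_i)$, with $3g_i$ nodes, taking $J(A_{-i})$ to be the mirror image of $J(A_i)$. Add $R/Q(i)$ to all values of $J(A_i)$, where $R=2^{\rm poly}$ is a sufficiently large integer. Let $I_0$ be the assembly of the translated tables at the points $i$, and put $m_0=d+\sum g_i$.

*If Partition is solvable, a stable symmetric function of degree at most $m_0$ fits $I_0$ with error at most $4$.*

Let $s$ be the polynomial of degree at most $2d+1$ with $s(i)=u_iA_iQ(i)^2$. It is symmetric, and its coefficient of $x^{2d+1}$ is $\Lambda\sum u_i\omega_i=0$. Divide to obtain $s=s_1Q-s_0$, with $\deg s_1\le d$ and $\deg s_0<d$. The symmetric function

$$f=\frac{R+s_1}{Q+s_0/R}=\frac RQ+\frac{s}{Q(Q+s_0/R)}$$

has degree at most $d$. For large $R$, its poles are close to $j$, and $|f(i)-R/Q(i)-u_iA_i|\le1$. Theorems 8(a) and 6(b) give the claim.

*If some complex $r$ of degree at most $m_0$ fits $I_0$ with error at most $\Gamma-2$, then Partition is solvable.*

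Split $r$ by Theorem 6(a), and call $i$ exceptional if $\deg r_i>g_i$. By Theorem 8(b), the degree of $f$ plus the number of exceptional indices is at most $d$. Multiply the numerator and denominator of $f$ by $x-i$ for each exceptional $i$. This yields polynomials $p,q$ of degree at most $d$, not both zero, such that for every $i$

$$p(i)=\Big(\frac R{Q(i)}+t_i\Big)q(i),\qquad |t_i-u_iA_i|\le128\Gamma^2,\qquad u_i=\pm1.\tag{12}$$

At an exceptional index both sides of the equation vanish, and one may take $t_i=A_i$.

If $q$ were zero, then (12) would force $p=0$. So normalize the coefficient vector of $q$ to length one. The polynomial $s=pQ-Rq$ has degree at most $2d$, and $s(i)=t_iQ(i)q(i)$. Hence its coefficients are at most $2^{\rm poly}$, independently of $R$, and

$$\sum_it_i\theta_i\frac{q(i)}{Q(i)}=\sum_i\frac{s(i)}{V'(i)}=0.\tag{13}$$

Since $q\equiv-s/R$ modulo $Q$, one has $q=\kappa Q+O(2^{\rm poly}/R)$ with $|\kappa|\ge2^{-\rm poly}$. For large $R$, (13) therefore gives $|\sum t_i\theta_i|\le1$. By (12),

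$$\Lambda\Big|\sum_iu_i\omega_i\Big|\le1+128\Gamma^2\sum_i|\theta_i|<\Lambda.$$

The sum on the left is a Gaussian integer, so it is zero.

**Allowing extra poles.** Let $L=\lceil(3m_0)^{\alpha/(1-\alpha)}\rceil+1$. Assemble $L$ copies of $I_0$ at integers placed symmetrically about zero. Put $m=Lm_0$. The number of nodes is $N=3L(m_0-d)$, so $2m\le N\le3m$ and $N^\alpha<L$.

If Partition is solvable, glue $L$ copies of the same solution, taking $f$ to be its value at infinity. The result is stable and symmetric, has degree at most $m$, and has error at most $5$.

If Partition is not solvable, Theorem 6(a) shows that error at most $\Gamma-3$ requires degree at least $L(m_0+1)>m+N^\alpha$.

Let $B_0$ be the bit length of the Partition instance. Then

$$m_0\le\Gamma^2\,{\rm poly}(B_0)\log\Gamma,\qquad N^{(1-\alpha)/2}\le3\sqrt{m_0}.$$

If $\Gamma$ is a sufficiently large fixed power of $B_0$, it follows that

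$$N^{(1-\alpha)/2-\epsilon}\le(3\sqrt{m_0})^{1-2\epsilon}<(\Gamma-3)/5.$$

Divide all values by $5$, map the nodes back to $\mathbf T$, and solve $\tilde h_i=y_i$ for $h$. This produces a real rational instance in polynomial time. Theorem 4 completes the proof of Theorem 2. ∎

### Proof of Theorem 3

Put $A=128\Gamma^2$ and take a bounding table with $4A\le\nu^2\le16A$. Cover the real interval $[-528\Gamma A,\,528\Gamma A]$ by $O(\Gamma\log\Gamma)$ discs $D(c,|c-jA|/(64\Gamma))$ with real rational centers. For each center, take a blocking table with $|c-jA|/4\le|K|^2\le|c-jA|/2$.

Assemble these tables and their mirror images symmetrically, and let $m=O(\Gamma\log\Gamma)$ be the total number of tables.

By Theorem 7, every table is fitted with error at most $1$ by a function of degree one with value $jA$ at infinity. Theorem 6(b), with $f\equiv jA$, gives $E_m\le2$.

Now let $r$ be symmetric, of degree at most $m$, and with error at most $\Gamma-1$. As in the proof of Theorem 8, $|r(\infty)|\le528\Gamma A$, and $r(\infty)$ lies in none of the covering discs. But symmetry makes $r(\infty)$ real, which is a contradiction.

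Thus every real model of order $m$ has error at least $\Gamma-1\ge m/(C\log m)$. Dividing the data by $2$ and letting $\Gamma$ grow proves the theorem. ∎
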